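# The Price of Sparsity in Kernel Feature Maps: Exact Exponents from Simplex Coverings

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropic optimal features approximate the unit ball of a product Sturm–Liouville kernel space to accuracy $\varepsilon$ with about $1/\varepsilon$ features, of which $\mathcal O(\log^D(1/\varepsilon))$ are nonzero at each input. We ask how many features are needed if only $s$ may be nonzero. Up to logarithmic factors, the answer is $\varepsilon^{-\Gamma_D(s)}$, where $\Gamma_D(s)-1$ is the smallest ratio at which $s$ inverted copies of a $(D-1)$-simplex can cover it. For example, $\Gamma_2(s)=1+1/s$ and $\Gamma_3(2)=7/3$. A sum of $s$ histograms attains this exponent. The matching lower bound holds for arbitrary numerically stable features. It also holds without stability for features with box-like supports, even when they are selected after seeing the target. The same exponent gives the number of leaves that $s$ regression trees need to approximate the product $x_1\cdots x_D$.

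## 1 Introduction

An explicit feature map turns kernel learning into a linear problem, whose cost depends on two numbers. The number of features $M$ is the size of the model. The number $s$ of features that are nonzero at an input is the number of weights read by a prediction or changed by a stochastic gradient step. Approximation theory describes the smallest possible $M$ in detail, but says little about $s$.

Ding, Tuo and Shahrampour [1] made both numbers small for products of Sturm–Liouville kernels, such as the Laplace kernel. Their entropic optimal features (EOF) have nested compact supports. From $N$ samples in dimension $D$, they reach excess risk $N^{-1/2}$ with about $N^{1/4}$ features and $s=\mathcal O(\log^D N)$. A single histogram has $s=1$, but needs about $N^{D/4}$ features for the same risk.

What happens between these two designs? How large must the model be if each input may activate only two features, or ten?

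### 1.1 Our Contributions

We determine the exponent of this trade-off for every $D$ and $s$. Let $\Delta=\{y\in\mathbb R_{\ge0}^D:|y|=1\}$, where $|y|$ is the sum of the coordinates. Say that $v$ *dominates* $y$ if $y\le v$ in every coordinate, and define

$$
\Gamma_D(s)=\min\Big\{\max_{j\le s}|v^j| \;:\; v^1,\dots,v^s\in\mathbb R^D_{\ge 0},\ \text{each } y\in\Delta \text{ is dominated by some } v^j\Big\}. \tag{1}
$$

We show that $\varepsilon^{-\Gamma_D(s)}$ features suffice for accuracy $\varepsilon$, up to logarithmic factors (Theorem 1). Our main results are three matching lower bounds:

- Theorem 2 covers features of any shape whose linear combinations avoid severe cancellation.
- Theorem 3 allows any cancellation and target-dependent feature selection, for box-like supports. These include the supports of all tensor-product features.
- Theorem 4 covers ensembles of axis-parallel trees, with the explicit target $x_1\cdots x_D$.

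Thus the feature count $N^{1/4}$ of [1] becomes $N^{\Gamma_D(s)/4}$ under a sparsity budget. When $M$ is close to minimal, we also obtain the optimal sparsity with its leading constant, which is the translative covering density of a simplex. Earlier work is discussed in Section 6.

## 2 Preliminaries on Sparse Feature Maps

Let $D\ge2$ and $\Omega=[0,1)^D$. We write $|E|$ for Lebesgue measure, $\#E$ for cardinality, and $\|\cdot\|_2$ for the norm of $L^2(\Omega)$. The reproducing kernel Hilbert space of $k$ is $\mathcal H_k$, with norm $\|\cdot\|_k$. We compare $k$ with two kernels from [1]:

$$
k_0(x,x')=\prod_{d=1}^D\big(\min\{x_d,x_d'\}-x_dx_d'\big),\qquad k_1(x,x')=\prod_{d=1}^D\big(1+\min\{x_d,x'_d\}\big).
$$

The space $\mathcal H_{k_0}$ is the tensor power of $H^1_0[0,1]$, with norm $\|\partial_1\cdots\partial_Df\|_2$. The space $\mathcal H_{k_1}$ is the tensor power of $H^1[0,1]$, where each factor has squared norm $f(0)^2+\int (f')^2$.

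**Condition 1.** We have $\mathcal H_{k_0}\subseteq\mathcal H_k\subseteq\mathcal H_{k_1}$, and both inclusions have norm at most $C_k$, where $C_k\ge1$.

For a product kernel it is enough to check this in one dimension. It therefore holds for products of Green's functions of regular coercive Sturm–Liouville problems, including $e^{-\omega\|x-x'\|_1}$ and $\prod_d(1+\omega\min\{x_d,x_d'\})$.

A *feature map* is a vector $z=(g_1,\dots,g_M)$ of square-integrable functions, with $M\ge1$. Its *supports* are the sets $S_i=\{g_i\ne0\}$. For an integer $s\geq 1$, the map is **$s$-sparse** if $\sum_i|S_i|\le s$. This only requires $s$ nonzero entries on average. The map is **$\varepsilon$-accurate** if every $f\in\mathcal H_k$ admits weights $w$ with

$$
\|f-w^{\mathsf T}z\|_2\le\varepsilon\|f\|_k. \tag{2}
$$

This is the property of EOF that controls the approximation term in the generalization bound of [1]. We do not require $z(x)^{\mathsf T}z(x')$ to approximate $k(x,x')$.

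Throughout, $0<\varepsilon\le1/2$ and $\Lambda=\log_2(2/\varepsilon)$. The letter $C$ denotes constants that depend only on $D$ and $C_k$. For $l\in\mathbb Z_{\ge0}^D$, let $\mathcal R_l$ be the partition of $\Omega$ into half-open boxes with side lengths $2^{-l_1},\dots,2^{-l_D}$. We call $l$ a *shape*.

## 3 Optimal Covering Design

Accuracy $2^{-n}$ calls for all shapes with $|l|\le n$, and EOF spends one nonzero entry on each shape. However, one grid $\mathcal R_v$ resolves every shape $l\le v$ at the cost of $2^{|v|}$ features. Choosing the best $s$ grids is problem (1), whose minimum exists by compactness.

Let $\vartheta_{D-1}$ be the least density of a covering of $\mathbb R^{D-1}$ by translates of a simplex [2]. We have $\vartheta_1=1$, and $\vartheta_2=3/2$ by [3].

**Proposition 1.** *The exponent $\Gamma_D(s)$ is nonincreasing in $s$ and has the following properties.*

1. $\Gamma_D(s)\ge1+s^{-1/(D-1)}$, *and* $s\,(\Gamma_D(s)-1)^{D-1}\to\vartheta_{D-1}$ *as* $s\to\infty$.
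2. $\Gamma_D(s)\le1+(D-1)/b$ *whenever $b\geq 1$ is an integer and* $s\ge\binom{b+D-2}{D-1}$.
3. $\Gamma_D(1)=D$, $\ \Gamma_2(s)=1+1/s$, *and* $\Gamma_3(2)=7/3$.
4. $\Gamma_D(s)\ge D/(2\log_2(2s))$.

By parts 2 and 4, keeping the exponent bounded as $D$ grows requires $s$ to be exponential in $D$, and $s=4^D$ gives exponent at most $2$. The proposition and all four theorems are proved in the supplementary material.

### 3.1 Algorithm: Covering Grid Features

> **Input:** a point $x$, a level $n$, and minimizers $v^1,\dots,v^s$ of (1).
>
> For $j=1,\dots,s$, set $l^j=\lfloor nv^j\rfloor$ and find the cell of $\mathcal R_{l^j}$ that contains $x$.
>
> **Output:** the concatenation $z(x)$ of the $s$ one-hot encodings of these cells.

**Theorem 1.** *Under Condition 1, for a suitable level $n$, this map is $\varepsilon$-accurate, has exactly $s$ nonzero entries at every input, and satisfies*

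$$
M\le s\,\Lambda^{C}\,\varepsilon^{-\Gamma_D(s)}.
$$

*The weights in (2) can be chosen so that $\sum_i\|w_ig_i\|_2^2\le\|f\|_2^2$.*

## 4 Lower Bounds

General features have much more freedom than histograms. They can oscillate, cancel one another, and have tilted or disconnected supports. The next three theorems give conditions under which this freedom does not improve the exponent.

For $\kappa\ge1$, call an $\varepsilon$-accurate map **$\kappa$-stable** if the weights in (2) can always be chosen with

$$
\sum_i\|w_ig_i\|_2^2\le\kappa\,\|f\|_\infty^2. \tag{3}
$$

The weights may depend nonlinearly on $f$. Stability holds whenever the Gram matrix of the $L^2$-normalized features has least nonzero eigenvalue at least $1/\kappa$. For the kernel $k_0$, EOF satisfies (3) with $\kappa=\mathcal O(\Lambda^D)$, because each hierarchical coefficient is at most $2^D\|f\|_\infty$ in absolute value.

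**Theorem 2.** *Under Condition 1, every $s$-sparse, $\varepsilon$-accurate, $\kappa$-stable feature map satisfies*

$$
M\ge(\kappa s\Lambda)^{-C}\,\varepsilon^{-\Gamma_D(s)}.
$$

Next, call a feature **$\kappa$-box-like** if its support $S$ lies in a product of $D$ measurable subsets of $[0,1)$ whose volume is at most $\kappa|S|$. Every tensor-product feature qualifies with $\kappa=1$. Features supported on balls or shape-regular simplices qualify with constant $\kappa$.

**Theorem 3.** *Assume Condition 1. Let $\mathcal G$ be a pool of at most $2^h$ features, all $\kappa$-box-like, where $h\ge1$. There is a target $f$ with $\|f\|_k\le1$ and the following property. If $z$ is an $s$-sparse map with features from $\mathcal G$, and $\|f-w^{\mathsf T}z\|_2\le\varepsilon$ for some $w\in\mathbb R^M$, then*

$$
M\ge(\kappa hs\Lambda)^{-C}\,\varepsilon^{-\Gamma_D(s)}.
$$

Here the weights are unrestricted, and the features may be chosen with full knowledge of $f$. The exponent is unchanged even for pools of size $\exp(\varepsilon^{-o(1)})$. A fixed map can serve as its own pool, and then either $M>\varepsilon^{-D}$ or we may take $h=D\Lambda$. Hence the bound of Theorem 2 holds for every $s$-sparse, $\varepsilon$-accurate map with $\kappa$-box-like features, whether or not it is stable.

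For trees, a polynomial is already a worst-case target.

**Theorem 4.** *Let $z$ be an $s$-sparse map consisting of indicators of axis-parallel boxes. If $\|x_1\cdots x_D-w^{\mathsf T}z\|_2\le\varepsilon$ for some $w$, then*

$$
M\ge(s\Lambda)^{-C}\,\varepsilon^{-\Gamma_D(s)}.
$$

The leaves of $s$ axis-parallel regression trees form such a map, and each grid in Theorem 1 is the leaf partition of a tree. So, for fixed $s$, the least total number of leaves needed to approximate $x_1\cdots x_D$ is $\varepsilon^{-\Gamma_D(s)}$ up to logarithmic factors.

All these bounds are uniform in $s$. They therefore also describe maps with nearly the minimal number of features.

**Corollary 1.** *Assume Condition 1. Let $\varepsilon\to0$, and suppose that $\log(\kappa\Lambda)=o(\log B)$ and $\log B=o(\Lambda)$. Consider $\varepsilon$-accurate maps with $M\le B/\varepsilon$ that are $\kappa$-stable or have $\kappa$-box-like features. Their least possible sparsity is*

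$$
s=(\vartheta_{D-1}+o(1))\left(\frac{\log(1/\varepsilon)}{\log B}\right)^{D-1}.
$$

*Proof.* By Theorems 1–3, uniformly for $s\le\Lambda^D$, the least $M$ satisfies $\log_2(M\varepsilon)=(\Gamma_D(s)-1)\Lambda+o(\log B)$. Fix $a>0$ and take $s=\lceil a\,\vartheta_{D-1}(\Lambda/\log_2B)^{D-1}\rceil$. By Proposition 1, the right side is $(a^{-1/(D-1)}+o(1))\log_2B$. The budget is eventually met if $a>1$ and exceeded if $a<1$. ∎

The same estimates show that $\Lambda^{\mathcal O(1)}/\varepsilon$ features are compatible with sparsity of order $(\Lambda/\log\Lambda)^{D-1}$. EOF has sparsity of order $\Lambda^D$.

## 5 Generalization Bound

Consider $N$ independent samples $(x,y)$, with $x$ uniform on $\Omega$, $|y|\le Y$, and regression function $f_0$ satisfying $\|f_0\|_k\le1$. Under squared loss, the excess risk of $\hat f$ is $\|\hat f-f_0\|_2^2$.

**Corollary 2.** *Assume Condition 1, and fix $s$ and $0<\alpha<2/3$. Expected excess risk $\mathcal O(N^{-\alpha})$ is attainable with $s$ nonzero features per input and*

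$$
M\le N^{\alpha\Gamma_D(s)/2}(\log N)^{\mathcal O(1)}.
$$

*Conversely, take any pool as in Theorem 3 with $\kappa h=N^{o(1)}$. For some $f_0$, every $s$-sparse linear predictor from the pool with excess risk $\mathcal O(N^{-\alpha})$ uses at least $N^{\alpha\Gamma_D(s)/2-o(1)}$ features.*

*Proof.* Put $\varepsilon=N^{-\alpha/2}$. The proof of Theorem 1 gives a subspace $V_n$ of the feature span, of dimension at most $\Lambda^C/\varepsilon$, that lies within distance $\varepsilon$ of $f_0$. For each member $e$ of an orthonormal basis of $V_n$, estimate $\langle f_0,e\rangle$ by the sample mean of $y\,e(x)$. This estimate is unbiased and has variance at most $Y^2/N$. The expected excess risk is therefore at most $\varepsilon^2+Y^2\Lambda^C/(\varepsilon N)=\mathcal O(N^{-\alpha})$. The converse is Theorem 3. ∎

For the rate $N^{-1/2}$ studied in [1], this gives the following feature counts, up to logarithmic factors.

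| $D$ | $s$ | $\Gamma_D(s)$ | Features |
|---|---|---|---|
| 2 | 1 | $2$ | $N^{1/2}$ |
| 2 | 2 | $3/2$ | $N^{3/8}$ |
| 2 | 4 | $5/4$ | $N^{5/16}$ |
| 3 | 1 | $3$ | $N^{3/4}$ |
| 3 | 2 | $7/3$ | $N^{7/12}$ |

## 6 Related Literature

**Sparse Grids and Mixed Smoothness.** EOF is closely related to the hierarchical basis of a sparse grid [4]. The number of functions needed to approximate mixed Sobolev classes is classical [5], but width bounds depend only on the span and do not detect pointwise sparsity. Sums of anisotropic grids underlie the combination technique [6]. Cormode, Garofalakis and Shekelyan [7] study overlapping histograms for box queries, and their varywidth scheme corresponds to $b=2$ in Proposition 1(2). Theorem 1 is an optimized form of these constructions. Our test functions, which are signed bumps on dyadic boxes of equal volume, follow a method that goes back to Roth [8] and is standard in [5].

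**Range Searching.** The closest earlier lower bound is due to Chazelle [9]; see also [10]. For dominance queries on $n$ points with storage $m$, it gives query time $\Omega((\log n/\log(2m/n))^{D-1})$ in the semigroup model. That model forbids subtraction, and a bound with an unspecified constant does not determine the storage exponent at a fixed query cost. Corollary 1 has the same form, with an exact constant and signed weights. With subtraction and bounded coefficients, [11, 12] bound the product of update and query times, which is a different trade-off.

**Tree Ensembles.** Single trees are known to suffer from the curse of dimensionality even on additive targets [13], and size separations between a tree and an ensemble appear in [14]. Theorem 4 gives the exponent for each number of trees. Its proof uses the repeated Cauchy–Schwarz inequality familiar from box norms and multiparty communication [15].

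*To our knowledge, matching exponents at a prescribed sparsity $s\ge2$, and their connection with simplex coverings, have not appeared before.*

## 7 Conclusion

With $s$ active features per input, the optimal model size for these kernel spaces is $\varepsilon^{-\Gamma_D(s)}$, up to logarithmic factors that we have not optimized. Histograms attain it. Neither stable features of other shapes nor adaptively selected box-like features improve the exponent.

Our bounds do not cover maps that are both severely unstable and far from box-like. Removing both restrictions would give a query lower bound of order $(\log n/\log\log n)^{D-1}$ for an explicit static linear data structure problem with unrestricted real coefficients. For $D\ge4$, this exceeds the $\log^2 n$ threshold that Dvir, Golovnev and Weinstein [16] connect to matrix rigidity.

# Supplementary Material

We abbreviate $\Gamma=\Gamma_D(s)$.

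## A Proof of Proposition 1

**Part 1.** By increasing coordinates, we may assume that all vectors in (1) have sum $1+\delta$. Within the hyperplane $|y|=1$, such a vector $v$ dominates exactly the simplex $v-\delta\Delta$. If this simplex meets $\Delta$, then $v\ge0$. Hence $\Gamma-1$ is the least $\delta$ for which $s$ translates of $-\delta\Delta$ cover $\Delta$. Comparing volumes gives $s(\Gamma-1)^{D-1}\ge1$.

Let $\nu(\delta)$ be the least number of translates needed. As $\delta\to0$, we have $\delta^{D-1}\nu(\delta)\to\vartheta_{D-1}$. This is the description of covering density by coverings of large cubes [2], transferred to $\Delta$ by inner and outer approximation with cubes. Since $\nu(\Gamma-1)\le s<\nu(\delta)$ for all $0<\delta<\Gamma-1$, the stated limit follows.

**Part 2.** For $y\in\Delta$, the integers $a_d=\max\{1,\lceil by_d\rceil\}$ have sum less than $b+D$. Increase them until their sum is $b+D-1$. Then $a/b$ dominates $y$. There are $\binom{b+D-2}{D-1}$ positive integer vectors with this sum.

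**Part 3.** A single vector dominates $\Delta$ exactly when all its coordinates are at least $1$. The formula for $D=2$ follows from parts 1 and 2.

For $D=3$ and $s=2$, the vectors $(1,1,\frac13)$ and $(\frac23,\frac23,1)$ are feasible. Conversely, one vector must dominate two vertices, say $v^1\ge(1,1,0)$. If $v^1_3\ge\frac13$, then $|v^1|\ge\frac73$. Otherwise $v^2$ dominates $(\frac23,0,\frac13)$, $(0,\frac23,\frac13)$ and $(0,0,1)$, so $|v^2|\ge\frac73$.

**Part 4.** Let $j=\lfloor D/(2\Gamma)\rfloor$. If $j\ge1$, consider the points of $\Delta$ with $j$ coordinates equal to $1/j$. A vector of sum at most $\Gamma$ has at most $\Gamma j\le D/2$ coordinates of size at least $1/j$. It therefore dominates at most a fraction $2^{-j}$ of these points. Thus $s\ge2^j$, which also holds if $j=0$. Hence $\log_2(2s)\ge j+1>D/(2\Gamma)$. ∎

## B Proof of Theorem 1

In one dimension, let $P_j$ average over dyadic intervals of length $2^{-j}$. Put $Q_0=P_0$ and $Q_j=P_j-P_{j-1}$. The operator $Q_j:H^1\to L^2$ has norm at most $2^{1-j}$. For $j\ge1$ this follows from the Poincaré inequality, and for $j=0$ from $\|f\|_\infty\le|f(0)|+\|f'\|_2$.

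The tensor products $Q_l=\bigotimes_dQ_{l_d}$ are mutually orthogonal projections that sum to the identity on $L^2(\Omega)$. By Condition 1,

$$
\|Q_lf\|_2\le C_k2^{D-|l|}\|f\|_k .
$$

Let $V_n$ be the sum of the ranges of the $Q_l$ with $|l|\le n$. Then $\dim V_n\le Cn^{D-1}2^n$, and

$$
\Big\|f-\sum_{|l|\le n}Q_lf\Big\|_2\le Cn^{(D-1)/2}2^{-n}\|f\|_k .
$$

Take the least $n\ge1$ for which the factor multiplying $\|f\|_k$ is at most $\varepsilon$. Then $2^n\le\Lambda^C/\varepsilon$.

If $|l|\le n$, then $l/n\le v^j$ for some $j$. Since $l$ is integral, $l\le l^j$. Assign each $l$ to one such $j$, and let $f_j$ be the sum of the terms $Q_lf$ assigned to $j$.

The function $f_j$ is constant on the cells of $\mathcal R_{l^j}$, and we use its values as weights. This proves (2). By orthogonality, $\sum_i\|w_ig_i\|_2^2=\sum_j\|f_j\|_2^2\le\|f\|_2^2$. Finally, $M=\sum_j2^{|l^j|}\le s2^{\Gamma n}$ and $\Gamma\le D$. ∎

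## C A Covering Lemma

The three lower bounds follow the same plan. For every shape, we show that most inputs activate a feature that is localized at that shape. An input with only $s$ active features must use some feature for many shapes. This can happen only on a small part of that feature's support, so many features are needed.

Fix the parameters

$$
u=\frac1{10(s+1)\Lambda^D},\qquad p=2^{D+2},\qquad c_0=\frac1{2500\cdot32^DC_k},\qquad n=\Big\lfloor\log_2\frac{c_0u^p}{\varepsilon}\Big\rfloor .
$$

For Theorem 4, take $C_k=1$. We have

$$
\tfrac12c_0u^p<2^n\varepsilon\le c_0u^p. \tag{4}
$$

If $n<1$, then $\varepsilon^{-\Gamma}\le(s\Lambda)^C$, and all three theorems follow from $M\ge1$. So assume $n\ge1$.

Let $L=\{l\in\mathbb Z_{\ge0}^D:|l|=n\}$ and $A=\#L$. Since $n+1\le\Lambda$, we have $A\le\Lambda^D\le1/u$ and $5uA\le1/(2(s+1))$.

**Lemma 1.** *Let $z$ be $s$-sparse and let $K\ge1$. Suppose that measurable sets $E_{i,l}\subseteq S_i$, for $i\le M$ and $l\in L$, have the following properties.*

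*(a) For each $d$, the projection of $E_{i,l}$ onto the $d$-th axis lies in a set of measure at most $K2^{-l_d}$.*

*(b) The sets $U_l=\Omega\setminus\bigcup_iE_{i,l}$ satisfy $\sum_{l\in L}|U_l|\le5uA$.*

*Then $M\ge(Ks\Lambda)^{-C}\varepsilon^{-\Gamma}$.*

*Proof.* By Markov's inequality, the points that lie in at most $s$ supports have measure at least $1/(s+1)$. Remove all the sets $U_l$ from them, and call the remainder $G$. Then $|G|\ge1/(2(s+1))$.

Fix $x\in G$, and put $L_i=\{l\in L:x\in E_{i,l}\}$. These sets cover $L$, and at most $s$ of them are nonempty. For each nonempty $L_i$, let $v^i$ be its coordinatewise maximum.

Given $y\in\Delta$, choose $l\in L$ with $l\ge\lfloor ny\rfloor$. If $l\in L_i$, then $ny\le v^i+\mathbf 1$, where $\mathbf 1=(1,\dots,1)$. So the vectors $(v^i+\mathbf 1)/n$, repeated if necessary, are feasible in (1). It follows that $|v^i|\ge\Gamma n-D$ for some $i$.

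For this $i$ and each $d$, choose $l^{(d)}\in L_i$ that attains the maximum in coordinate $d$. Then

$$
x\in\bigcap_{d=1}^DE_{i,l^{(d)}},\qquad\sum_{d=1}^Dl^{(d)}_d\ge\Gamma n-D .
$$

Apply (a) to the $d$-th set along the $d$-th axis. This shows that the intersection has measure at most $K^D2^{D-\Gamma n}$. At most $MA^D$ such intersections cover $G$, so

$$
\frac1{2(s+1)}\le M(AK)^D\,2^{D-\Gamma n}.
$$

The lemma follows from (4) and $\Gamma\le D$. ∎

**Test functions.** For a cell $R\in\mathcal R_l$, let $\phi_R$ be the product of the symmetric hat functions of height one on its sides. It vanishes outside $R$, and $|\partial_1\cdots\partial_D\phi_R|=2^{D+|l|}$ almost everywhere on $R$. For $l\in L$ and coefficients $|\xi_R|\le1$, put

$$
F_l=\sum_{R\in\mathcal R_l}\xi_R\phi_R,\qquad\Phi_l=\sum_{R\in\mathcal R_l}\phi_R .
$$

Then

$$
\|F_l\|_\infty\le1,\qquad\|F_l\|_k\le C_k2^{n+D},\qquad\int_\Omega\Phi_l^{-1/2}=2^D. \tag{5}
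$$

The last identity holds because, at a uniform random point, $\Phi_l$ is a product of $D$ independent uniform variables on $[0,1]$.

## D Proof of Theorem 2

Ignore features that vanish almost everywhere, and set $\theta=u^{10}/(4\cdot256^D\kappa s)$. Call a cell $R$ *heavy for $i$* if $|S_i\cap R|>\theta|S_i|$. Let $E_{i,l}$ be the part of $S_i$ that lies in heavy cells of $\mathcal R_l$. There are at most $1/\theta$ such cells, so (a) holds with $K=1/\theta$.

Fix $l\in L$. Write $U=U_l$ and $F=F_l$, where the $\xi_R$ are independent uniform signs. For each choice of signs, take weights satisfying (2) and (3) for $F$. Since $F^2=\Phi_l^2$, the Cauchy–Schwarz inequality and (5) give

$$
\begin{aligned}
\int_U\Phi_l^2&=\langle F-w^{\mathsf T}z,\,F1_U\rangle+\sum_iw_i\langle g_i,F1_U\rangle\\
&\le C_k2^{n+D}\varepsilon+\Big(\kappa\sum_i\frac{\langle g_i,F1_U\rangle^2}{\|g_i\|_2^2}\Big)^{1/2}.
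\end{aligned}\tag{6}
$$

The set $U$ does not depend on the signs. If $R$ is heavy for $i$, then $g_i$ vanishes on $R\cap U$. Therefore

$$
\mathbb E\langle g_i,F1_U\rangle^2=\sum_{R\text{ not heavy}}\Big(\int_{R\cap U}g_i\phi_R\Big)^2\le\sum_{R\text{ not heavy}}|S_i\cap R|\int_Rg_i^2\le\theta|S_i|\,\|g_i\|_2^2 .
$$

Take expectations in (6), and use Jensen's inequality, $\sum_i|S_i|\le s$ and (4). This gives

$$
\int_U\Phi_l^2\le C_k2^{n+D}\varepsilon+\sqrt{\kappa\theta s}\le16^{-D}u^5 .
$$

By Hölder's inequality and (5),

$$
|U|^5\le\Big(\int_U\Phi_l^2\Big)\Big(\int_\Omega\Phi_l^{-1/2}\Big)^4\le u^5 .
$$

Thus $|U_l|\le u$ for every $l$, and Lemma 1 applies. ∎

## E Proof of Theorem 3

The features may now depend on the target. We therefore construct one target that resists all small subsets of the pool on most lattices. We use a standard volume estimate.

**Lemma 2.** *Let $\xi$ be uniform on $[-1,1]^q$, let $W$ be an affine subspace of dimension at most $q/2$, and let $0<\delta\le1$. Then*

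$$
\mathbb P\big(\operatorname{dist}(\xi,W)\le\delta\sqrt q\big)\le(75\delta)^{q/2}.
$$

*Proof.* The projection of the cube onto $W$ lies in a ball of $W$ of radius $\sqrt q$. This ball has a $\delta\sqrt q$-net with at most $(3/\delta)^{q/2}$ points. On the event in question, $\xi$ lies within $2\delta\sqrt q$ of a net point. A ball of that radius has probability at most $(\delta\sqrt{2\pi e})^q\le(5\delta)^q$. ∎

**Step 1: the target.** Set

$$
m=2^n,\quad q=\lceil um\rceil,\quad r=\Big\lfloor\frac q{2h}\Big\rfloor,\quad\tau=4^{-D}u^2,\quad\delta=\frac{u^4}{2500},\quad\rho=\tau\delta .
$$

Let $F=\sum_{l\in L}F_l$, with all coefficients $\xi_R$ independent and uniform on $[-1,1]$.

For $l\in L$ and a shift $t\in\prod_d[0,2^{-l_d})$, define the lattice

$$
X_{l,t}=\Omega\cap\Big(t+\prod_d2^{-l_d}\mathbb Z\Big).
$$

It has $m$ points, one in each cell of $\mathcal R_l$. Call $(l,t)$ *exceptional* if some linear combination of at most $r$ members of $\mathcal G$ is within $\rho$ of $F$ at $q$ or more points of $X_{l,t}$.

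Suppose that $\Phi_l(t)\ge\tau$, and condition on the coefficients of all other shapes. The restriction of $F$ to $X_{l,t}$ is then a fixed vector plus $\Phi_l(t)(\xi_R)_{R\in\mathcal R_l}$. For a fixed set of $q$ points and a fixed list of $r$ features, Lemma 2 bounds the probability of a fit within $\rho$ by $(75\delta)^{q/2}$.

There are at most $\binom mq\le(e/u)^q$ sets of points and at most $2^{hr}\le2^q$ lists. Hence

$$
\mathbb P\big((l,t)\text{ is exceptional}\big)\le\Big(\frac{300e^2\delta}{u^2}\Big)^{q/2}\le u^q\le u .
$$

By (5) and Markov's inequality, the fraction of shifts with $\Phi_l(t)<\tau$ is at most $2^D\sqrt\tau=u$. Let $\beta_l$ be the fraction of shifts that are exceptional for $l$. Fubini's theorem gives $\mathbb E\beta_l\le2u$, so we can fix the coefficients with

$$
\sum_{l\in L}\beta_l\le2uA. \tag{7}
$$

Put $H=C_kA2^{n+D}$ and $f=F/H$. By (5), $\|f\|_k\le1$.

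**Step 2: the localized sets.** Now let $z$ and $w$ be as in the theorem. Let $\hat S_i=\prod_d\hat S_{i,d}$ contain $S_i$, with $|\hat S_i|\le\kappa|S_i|$. Set $K=2\kappa hs/u^2$.

Say that $i$ is *spread* on a lattice if $\hat S_i$ contains more than $K$ of its points. Let $E_{i,l}$ consist of those $x\in S_i$ for which $i$ is not spread on the lattice of shape $l$ through $x$. For such $x$,

$$
\prod_d\#\big(\hat S_{i,d}\cap(x_d+2^{-l_d}\mathbb Z)\big)\le K .
$$

Every factor is at least $1$, so every factor is at most $K$. Thus $x_d$ lies in

$$
\big\{a\in\hat S_{i,d}:\#\big(\hat S_{i,d}\cap(a+2^{-l_d}\mathbb Z)\big)\le K\big\}.
$$

This set meets each residue class modulo $2^{-l_d}$ in at most $K$ points, so its measure is at most $K2^{-l_d}$. This proves (a).

**Step 3: the uncovered sets.** Let $P=Hw^{\mathsf T}z$. By (4) and $A\le1/u$, we have $\|F-P\|_2\le H\varepsilon\le\rho\sqrt u$. So the set $Z=\{|F-P|>\rho\}$ has measure at most $u$.

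Fix $l$. The average over $t$ of $\sum_i\#(\hat S_i\cap X_{l,t})$ is $m\sum_i|\hat S_i|\le m\kappa s$. The average number of spread features is therefore at most $m\kappa s/K=u^2m/(2h)$. By Markov's inequality, outside a fraction $u$ of the shifts, at most $um/(2h)$ features are spread. This number is an integer, so it is at most $r$.

Take such a shift, and suppose that it is not exceptional. Every feature that is nonzero at a point of $X_{l,t}\cap U_l$ is spread on $X_{l,t}$. On that set, $P$ thus agrees with a combination of at most $r$ members of $\mathcal G$. It follows that $X_{l,t}\cap(U_l\setminus Z)$ has at most $q-1<um$ points.

Averaging over $t$ gives $|U_l\setminus Z|\le\beta_l+2u$, and hence $|U_l|\le\beta_l+3u$. With (7), this proves (b), and Lemma 1 applies. ∎

## F Proof of Theorem 4

Write $g_i=\prod_d1_{I_{i,d}}$, where the $I_{i,d}$ are intervals. Let $E_{i,l}$ consist of those $x\in S_i$ for which each $x_d$ lies within $2^{-l_d}$ of an endpoint of $I_{i,d}$. Then (a) holds with $K=2$.

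Let $\eta(x)=x_1\cdots x_D-w^{\mathsf T}z(x)$. Fix $l\in L$, and put $V=U_l\cap\{|\eta|\le\varepsilon/\sqrt u\}$. By Chebyshev's inequality, $|U_l|\le|V|+u$. It suffices to show that $|V|\le u$.

Choose a uniform cell $R\in\mathcal R_l$ and independent uniform points $x,x'\in R$. Let $\mathcal E$ be the event that all $2^D$ corners of $\prod_d\{x_d,x_d'\}$ lie in $V$. Applying Cauchy–Schwarz once in each coordinate, and then Jensen's inequality, gives

$$
\mathbb P(\mathcal E)\ge\mathbb E_R\Big(\frac{|V\cap R|}{|R|}\Big)^{2^D}\ge|V|^{2^D}. \tag{8}
$$

The alternating sum of $g_i$ over these corners is

$$
\prod_d\big(1_{I_{i,d}}(x_d')-1_{I_{i,d}}(x_d)\big).
$$

Suppose that it is nonzero. Then, for every $d$, exactly one of $x_d,x_d'$ lies in $I_{i,d}$, and that point is within $2^{-l_d}$ of an endpoint. The corner formed by these points lies in $E_{i,l}$, which is impossible on $\mathcal E$.

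On $\mathcal E$, the alternating sum of $\eta$ is therefore $\prod_d(x_d'-x_d)$. Since $|\eta|\le\varepsilon/\sqrt u$ at every corner,

$$
T:=\prod_d2^{l_d}|x_d'-x_d|\le2^{n+D}\varepsilon/\sqrt u\qquad\text{on }\mathcal E .
$$

The factors of $T$ are independent, and each is distributed as the distance between two uniform points of $[0,1]$. Hence $\mathbb E\,T^{-1/2}=(8/3)^D$. Markov's inequality and (4) give

$$
\mathbb P(\mathcal E)\le(8/3)^D\big(2^{n+D}\varepsilon/\sqrt u\big)^{1/2}\le u^{(p-1)/2}\le u^{2^D}.
$$

By (8), $|V|\le u$. So $|U_l|\le2u$ for every $l$, and Lemma 1 completes the proof. ∎
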